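# Stability and robustness of ℓ₁-minimizations for matrices with bounded independent columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of almost $s$-sparse vectors $\mathbf x\in\mathbb R^N$ from $\mathbf y=A\mathbf x+\mathbf e\in\mathbb R^m$ when the columns of $A$ are independent random vectors of Euclidean norm at most one, with otherwise arbitrary distributions. For errors measured in $\ell_1$ and for $s\le N/40$, we characterize, up to constants, when stable and robust recovery is possible.

Suppose that, for each $k\le s$, a randomly chosen column falls within distance $\kappa$ of any fixed subspace of dimension at most $\alpha k\ln(eN/k)$ with probability at most $(k/eN)^\alpha$. If $\alpha\ge C\kappa^{-4}$, then $\ell_1$-minimization is stable and robust with high probability. Conversely, if any reconstruction map is robust at these orders, then the same condition holds with constants $\kappa,\alpha>0$ that depend only on the robustness constant. No isotropy, tail bound, or independence within a column is assumed.

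Dense and sparse random matrices are thus covered by one proof. The optimal number $m\asymp s\ln(eN/s)$ of measurements also follows for $t$-fold Khatri–Rao products of independent sign matrices with at least $Ct\ln(eN)$ rows each, and for sign columns with only bounded independence when $N$ is polynomial in $m$. Under additional assumptions, the estimates extend to $\ell_p$-errors and to the equality-constrained minimization.

*Key words:* compressive sensing, robust null space property, quotient property, independent columns, optimal transport

## 1 Background and New Contributions

This article asks which random matrices permit stable and robust sparse recovery. Given $\mathbf y=A\mathbf x+\mathbf e$ with $A\in\mathbb R^{m\times N}$ and $\|\mathbf e\|_2\le\eta$, let $\Delta_{1,\eta}(\mathbf y)$ be any minimizer of $\|\mathbf z\|_1$ subject to $\|A\mathbf z-\mathbf y\|_2\le\eta$. The desired estimates are

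$$\|\mathbf x-\Delta_{1,\eta}(A\mathbf x+\mathbf e)\|_p\le\frac{C}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s^{1/p-1/2}\,\eta,\qquad 1\le p\le2,\tag{1}$$

where $\sigma_s(\mathbf x)_1$ is the $\ell_1$-distance from $\mathbf x$ to the $s$-sparse vectors. Already for $p=1$, they require $m\ge c\,s\ln(eN/s)$, see [10, Chapter 11].

Foucart [9] proved (1) with this optimal number of rows for Weibull matrices, although such matrices can fail the restricted isometry property in that regime. Subgaussian tails are therefore not the reason why $\ell_1$-minimization works. For independent rows, the small-ball method later carried this finding much further [14, 6].

For independent columns, the general results known to us still pass through the restricted isometry property and depend on the tails of linear forms. When the column norms concentrate, subgaussian columns give the optimal sparsity [1, 17]. Subexponential columns give $s\asymp m/\ln^2(eN/m)$ [1], a bound inherited by centered self Khatri–Rao products [8]. Tails of order $u^{-b}$, $b>4$, give roughly $s\asymp m(m/N)^{4/(b-4)}$ [13]. Sparse binary matrices are treated by a separate theory based on graph expansion [2].

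We show that one geometric quantity governs the problem. Say that $A$ has *bounded independent columns* if its columns $\mathbf a_1,\dots,\mathbf a_N$ are independent and $\|\mathbf a_j\|_2\le1$ almost surely. They need not be centered or identically distributed. The *typical column* $\mathbf a$ is a random vector whose law is the average of their laws. For $0<\kappa\le1$, put

$$q_\kappa(d):=\sup_{\dim E\le d}\Pr\big(\operatorname{dist}(\mathbf a,E)\le\kappa\big),\qquad L_k:=\ln(eN/k),$$

where $E$ runs over the linear subspaces of $\mathbb R^m$. The *subspace avoidance property* at order $k$ is the inequality

$$q_\kappa(\alpha\,kL_k)\le\exp(-\alpha L_k).\tag{2}$$

The two main theorems state that this property is sufficient and, with other constants, necessary. Throughout, $C_0$ and $C_1$ are absolute constants.

**Theorem 1.** Let $A\in\mathbb R^{m\times N}$ have bounded independent columns and let $1\le s\le N/2$. Suppose that (2) holds for all $1\le k\le s$ with $\alpha=C_0\kappa^{-4}$. Then, with probability at least $1-N^{-5}$, the bounds

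$$\|\mathbf x-\Delta_{1,\eta}(A\mathbf x+\mathbf e)\|_1\le4\,\sigma_k(\mathbf x)_1+C_1\kappa^{-2}\sqrt k\,\eta,\qquad1\le k\le s,\tag{3}$$

hold for all $\mathbf x\in\mathbb R^N$, all $\eta\ge0$, and all $\mathbf e\in\mathbb R^m$ with $\|\mathbf e\|_2\le\eta$.

Since $kL_k$ increases with $k\in[1,N]$, the hypothesis follows from the single-scale condition

$$q_\kappa(d)\le(eN)^{-\alpha}\qquad\text{for some }d\ge\alpha\,s\ln(eN/s).\tag{4}$$

In examples, $d$ is proportional to $m$, so the number of rows is optimal.

The converse applies to every reconstruction method. Call $A$ *$(k,D)$-separating* if

$$\|\mathbf x-\mathbf x'\|_1\le D\sqrt k\,\|A(\mathbf x-\mathbf x')\|_2\qquad\text{for all $k$-sparse }\mathbf x,\mathbf x'.$$

Suppose that some maps, which may depend on $A$, $k$, and $\eta$, recover all $k$-sparse vectors with $\ell_1$-error at most $D\sqrt k\,\eta$. Then $A$ is $(k,D)$-separating, as one sees by decoding $A(\mathbf x+\mathbf x')/2$ with $\eta=\|A(\mathbf x-\mathbf x')\|_2/2$.

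**Theorem 2.** Let $A\in\mathbb R^{m\times N}$ have bounded independent columns, let $1\le k\le N/40$, and let $D\ge1$. If $A$ is $(k,D)$-separating with probability at least $1/2$, then (2) holds with

$$\kappa=\frac1{6D},\qquad\alpha=\frac1{8\ln(7D)}.$$

The exponents $\alpha$ in the two theorems differ, and Section 2 shows that some gap is unavoidable. The gap can be traded for a polynomial change in the number of columns. Up to such a change, $\ell_1$-minimization succeeds whenever any method does.

**Corollary 3.** For every $D\ge1$, there exists $K=K(D)$ with the following property. Let $A'\in\mathbb R^{m\times M}$ have bounded independent columns and be $(s,D)$-separating with probability at least $1/2$. Let $N\ge2s$ satisfy $(eN)^K\le M$, and let $A$ consist of $N$ independent copies of the typical column of $A'$. Then the conclusion of Theorem 1 holds for $A$ with $\kappa=1/(6D)$.

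The hypothesis of Theorem 1 does not imply (1) for $p=2$, see Section 5. A stronger avoidance property does.

**Theorem 4.** Let $A\in\mathbb R^{m\times N}$ have bounded independent columns and let $1\le s\le N/2$. Suppose that $q_\kappa(d)\le e^{-d}$ for some $d\ge C_0\kappa^{-4}sL_s$. Then, with probability at least $1-N^{-4}$, the bounds (1) hold for all $1\le p\le2$, all $\mathbf x$, and all $\|\mathbf e\|_2\le\eta$. Here $C=5$ and $D$ depends only on $\kappa$.

The second main result of [9] concerns the equality-constrained map $\Delta_1:=\Delta_{1,0}$, which needs no estimate of the noise. It has the following counterpart.

**Theorem 5.** Let $m\le N$ and $\beta>0$, and suppose that

$$\Pr\big(|\langle\mathbf a,\mathbf u\rangle|\ge\beta/\sqrt s\big)\ge\frac{4mL_m}{N}\qquad\text{for all unit vectors }\mathbf u\in\mathbb R^m.\tag{5}$$

Under the hypotheses of Theorem 1, with probability at least $1-N^{-4}-e^{-m}$, the matrix $A$ is surjective and the bound

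$$\|\mathbf x-\Delta_1(A\mathbf x+\mathbf e)\|_p\le\frac{5}{s^{1-1/p}}\,\sigma_s(\mathbf x)_1+D\,s^{1/p-1/2}\|\mathbf e\|_2\tag{6}$$

holds for $p=1$ and all $\mathbf x$ and $\mathbf e$. Under the hypotheses of Theorem 4, the same is true for all $1\le p\le2$. The constant $D$ depends only on $\kappa$ and $\beta$.

The proof of Theorem 1 does not use the restricted isometry property. It constructs dual vectors by cutting a convex set with one half-space per column. The key lemma says that a convex set of Gaussian measure $e^{-H}$ extends far in the direction of a fresh column, unless that column tends to lie near subspaces of dimension about $H$.

Several ingredients have precedents:

- Tracking the Gaussian measure of an intersection of constraints is familiar from discrepancy theory [11] and from the perceptron model [21].
- The treatment of exceptional columns resembles the treatment of collisions for expanders [2].
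- Distances from columns to subspaces are a standard tool for the invertibility of random matrices [18].
- The passage from the robust null space and quotient properties to error bounds follows [9, 23].

Section 2 contains the necessity results. Section 3 proves Theorems 1 and 4, and Section 4 proves Theorem 5. Examples are collected in Section 5. No attempt is made to optimize constants.

## 2 Two Necessary Conditions on the Columns

We first show that a separating matrix cannot have many columns near one subspace.

*Proof of Theorem 2.* Put $d:=\alpha kL_k$. Fix a subspace $E$ of dimension at most $d$, with orthogonal projector $P$. Let $n$ be the number of columns within distance $\kappa$ of $E$. We claim that, if $A$ is $(k,D)$-separating, then

$$n\le4k\,(7D)^{2d/k}=4k\,e^{L_k/4}.\tag{7}$$

We may assume that $n>k$. By [10, Lemma 10.12], the indices of these columns contain at least $(n/4k)^{k/2}$ subsets $J$ of size $k$ whose pairwise intersections have size less than $k/2$. Averaging over random signs, we find for each $J$ a vector $\mathbf x^J$, with entries $\pm1$ on $J$ and zero elsewhere, such that

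$$\|PA\mathbf x^J\|_2^2+\kappa^{-2}\|(\mathrm{Id}-P)A\mathbf x^J\|_2^2\le2k.$$

For $J\ne J'$, we have $\|\mathbf x^J-\mathbf x^{J'}\|_1>k$, and hence

$$\|PA(\mathbf x^J-\mathbf x^{J'})\|_2\ge\frac{\sqrt k}{D}-2\kappa\sqrt{2k}\ge\frac{\sqrt k}{2D}.$$

The points $PA\mathbf x^J$ lie in a ball of radius $\sqrt{2k}$ in $E$. Comparing volumes, their number is at most $(1+4\sqrt2D)^d\le(7D)^d$. This proves (7).

Now $n$ is a sum of independent indicators with mean $\nu=N\Pr(\operatorname{dist}(\mathbf a,E)\le\kappa)$. If $\nu>8ke^{L_k/4}$, Chebyshev's inequality gives $\Pr(n\le\nu/2)\le4/\nu<1/2$. This is impossible, because (7) holds with probability at least $1/2$. Therefore

$$\Pr(\operatorname{dist}(\mathbf a,E)\le\kappa)\le8e\cdot e^{-3L_k/4}\le e^{-\alpha L_k},$$

where the last step uses $L_k\ge\ln(40e)$ and $\alpha\le1/(8\ln7)$. $\square$

*Proof of Corollary 3.* Let $\kappa$ and $\alpha$ be as in Theorem 2. Put $\alpha_0:=C_0\kappa^{-4}$ and $K:=1+\alpha_0/\alpha$. Then $s\le M/40$ and $\alpha\ln(eM/s)\ge\alpha_0\ln(eN)$. Theorem 2 for $A'$ gives

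$$q_\kappa\big(\alpha_0s\ln(eN)\big)\le(eN)^{-\alpha_0}.$$

Thus (4) holds for $A$ with exponent $\alpha_0$, and Theorem 1 applies. $\square$

**Remark.** No single exponent is both necessary and sufficient. The identity matrix permits stable and robust recovery, but $q_\kappa(1)\ge1/N$, so it violates (2) at $k=1$ whenever $\alpha\ge1$.

On the other hand, draw the columns uniformly from $M=\lfloor N^2/10\rfloor$ orthonormal vectors. Then $q_{1/2}(d)\le4d/(3M)$, so for large $N$, (2) holds at all orders with $\alpha=3/2$. Yet two columns coincide with probability greater than $1/2$.

The second condition, namely (5), is also necessary in a weaker form. Suppose that (6) holds for $p=1$ with probability at least $1/2$. Taking $\mathbf x=0$ and $\mathbf e=\mathbf u$ gives $\mathbf u=A\mathbf w$ with $\|\mathbf w\|_1\le D\sqrt s$. Since $1=\langle\mathbf w,A^*\mathbf u\rangle$, some column satisfies $|\langle\mathbf a_j,\mathbf u\rangle|\ge1/(D\sqrt s)$. By the union bound, the probability in (5) with $\beta=1/D$ is at least $1/(2N)$.

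## 3 Inequality-Constrained ℓ₁-Minimization

Subsection 3.1 reduces Theorems 1 and 4 to robust null space properties. Subsection 3.2 contains the lemmas on convex sets. The dual vectors are constructed in Subsection 3.3, and Subsection 3.4 completes the proofs.

### 3.1 Sufficiency of the Robust Null Space Property

The following lemma is standard, see [9, Theorem 5 and Lemma 6]. We include the argument to fix constants.

**Lemma 6.** (a) Suppose that

$$\|\mathbf v_S\|_1\le\tfrac14\|\mathbf v\|_1+\tau\sqrt k\,\|A\mathbf v\|_2\qquad\text{for all }\mathbf v\text{ and all }|S|\le k.\tag{8}$$

Then $\|\mathbf x-\Delta_{1,\eta}(A\mathbf x+\mathbf e)\|_1\le4\sigma_k(\mathbf x)_1+8\tau\sqrt k\,\eta$ whenever $\|\mathbf e\|_2\le\eta$.

(b) Suppose that

$$\|\mathbf v_S\|_2\le\frac{\|\mathbf v\|_1}{4\sqrt s}+\tau\|A\mathbf v\|_2\qquad\text{for all }\mathbf v\text{ and all }|S|\le s.\tag{9}$$

Then (8) holds with $k=s$, and every $\mathbf v$ satisfies

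$$\|\mathbf v\|_p\le\frac{5\|\mathbf v\|_1}{4s^{1-1/p}}+\tau s^{1/p-1/2}\|A\mathbf v\|_2,\qquad1\le p\le2.\tag{10}$$

Consequently, (1) holds with $C=5$ and $D=12\tau$.

*Proof.* (a) Let $\mathbf v$ be the reconstruction error, and let $S$ index $k$ largest absolute entries of $\mathbf x$. Minimality gives $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1+2\sigma_k(\mathbf x)_1$, and feasibility gives $\|A\mathbf v\|_2\le2\eta$. Insert (8) and rearrange.

(b) The Cauchy–Schwarz inequality gives (8). If $S$ indexes $s$ largest absolute entries of $\mathbf v$, then $\|\mathbf v_{\overline S}\|_2\le\|\mathbf v\|_1/\sqrt s$, which yields (10) for $p=2$. The other values of $p$ follow from $\|\mathbf v\|_p\le\|\mathbf v\|_1^{2/p-1}\|\mathbf v\|_2^{2-2/p}$. Finally, combine (10) with (a). $\square$

### 3.2 Auxiliary Lemmas

Let $\mathbf g$ be a standard Gaussian vector in $\mathbb R^m$, with law $\gamma$. For a closed convex set $V$ with $\gamma(V)>0$, let $\gamma_V$ be $\gamma$ conditioned on $V$, and let $\mathbf b_V\in V$ be the barycenter of $\gamma_V$.

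We use two elementary facts. Applying the Cauchy–Schwarz inequality to the density of $\mathbf g+\mathbf y$ gives

$$\Pr(\mathbf g+\mathbf y\in B)\le e^{\|\mathbf y\|_2^2/2}\,\gamma(B)^{1/2}\tag{11}$$

for every Borel set $B$. The Gaussian Poincaré inequality and Chebyshev's inequality give

$$\Pr\big(F(\mathbf g)\ge\mathbb EF(\mathbf g)-2\big)\ge3/4\tag{12}$$

for every $1$-Lipschitz function $F$.

The next statement gathers Brenier's theorem [3], Caffarelli's contraction theorem [4], and McCann's almost-everywhere change of variables [15]. See also [5].

**Lemma 7.** Let $V\subseteq\mathbb R^m$ be closed and convex with $\gamma(V)>0$. There is a $1$-Lipschitz map $T:\mathbb R^m\to\mathbb R^m$, which is the gradient of a convex function, such that $T(\mathbf g)$ has law $\gamma_V$. For almost every $\mathbf w$, the derivative $T'(\mathbf w)$ is symmetric with eigenvalues in $(0,1]$, and

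$$\det T'(\mathbf w)=\gamma(V)\exp\Big(\frac{\|T(\mathbf w)\|_2^2-\|\mathbf w\|_2^2}{2}\Big).\tag{13}$$

Let $E(\mathbf w)$ be the span of the eigenvectors of $T'(\mathbf w)$ with eigenvalues at most $1/2$. These are the directions that $T$ contracts strongly, and there are few of them on average. For $\mathbf y=0$, the computation below is the one behind Talagrand's transportation inequality [20, 5]. We need it for shifted Gaussian vectors as well.

**Lemma 8.** If $\gamma(V)\ge e^{-H}$, then $\|\mathbf b_V\|_2^2\le2H$, and

$$\mathbb E\dim E(\mathbf g+\mathbf y)\le6H+3\|\mathbf y\|_2^2\qquad\text{for all }\mathbf y\in\mathbb R^m.$$

*Proof.* Put $R(\mathbf w):=T(\mathbf w)-\mathbf w$. Let $\Psi(\mathbf w)$ be the sum of $t-1-\ln t$ over the eigenvalues $t$ of $T'(\mathbf w)$. Each term is nonnegative, and it exceeds $1/6$ when $t\le1/2$. Hence $\dim E(\mathbf w)\le6\Psi(\mathbf w)$. By (13),

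$$\Psi(\mathbf w)\le\operatorname{div}R(\mathbf w)+H-\langle\mathbf w,R(\mathbf w)\rangle-\tfrac12\|R(\mathbf w)\|_2^2.$$

Since $R$ is Lipschitz, Gaussian integration by parts gives $\mathbb E\operatorname{div}R(\mathbf g+\mathbf y)=\mathbb E\langle\mathbf g,R(\mathbf g+\mathbf y)\rangle$. Therefore

$$0\le\mathbb E\Psi(\mathbf g+\mathbf y)\le H-\mathbb E\Big[\langle\mathbf y,R(\mathbf g+\mathbf y)\rangle+\tfrac12\|R(\mathbf g+\mathbf y)\|_2^2\Big]\le H+\tfrac12\|\mathbf y\|_2^2.$$

This proves the dimension bound. For $\mathbf y=0$, it also gives $\mathbb E\|R(\mathbf g)\|_2^2\le2H$, and $\mathbf b_V=\mathbb ER(\mathbf g)$. $\square$

Given $\lambda>0$, call a vector $\mathbf z$ *free* for $(V,\lambda)$ if, for both signs $\varepsilon=\pm1$,

$$\gamma_V\big\{\boldsymbol\theta:\ \varepsilon\langle\boldsymbol\theta-\mathbf b_V,\mathbf z\rangle\ge\kappa^2\lambda/8\big\}\ge e^{-2\lambda^2}.$$

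Otherwise, call it *blocked*. The following lemma is the key step: it converts information about subspaces into information about arbitrary convex sets.

**Lemma 9.** Let $V$ be closed and convex with $\gamma(V)\ge e^{-H}$, and let $\lambda\ge16\kappa^{-2}$. Then

$$\Pr\big(\mathbf a\text{ is blocked for }(V,\lambda)\big)\le16\,e^{\lambda^2}\,q_\kappa(24H+12\lambda^2).$$

*Proof.* Put $d:=24H+12\lambda^2$. For $\|\mathbf z\|_2\le1$, define

$$B_{\mathbf z}:=\{\mathbf w:\ \dim E(\mathbf w)\le d\ \text{ and }\operatorname{dist}(\mathbf z,E(\mathbf w))\le\kappa\}.$$

Fubini's theorem gives $\mathbb E\,\gamma(B_{\mathbf a})\le q_\kappa(d)$. By Markov's inequality, it suffices to show that $\mathbf z$ is free whenever $\gamma(B_{\mathbf z})\le e^{-\lambda^2}/16$. Since $B_{-\mathbf z}=B_{\mathbf z}$, we only need to treat $\varepsilon=1$.

Fix such a vector $\mathbf z$, let $0\le u\le\lambda$, and write $\mathbf w=\mathbf g+u\mathbf z$. Lemma 8 gives $\Pr(\dim E(\mathbf w)>d)\le1/4$, and (11) gives $\Pr(\mathbf w\in B_{\mathbf z})\le1/4$. Thus, with probability at least $1/2$,

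$$\langle T'(\mathbf w)\mathbf z,\mathbf z\rangle\ge\tfrac12\operatorname{dist}(\mathbf z,E(\mathbf w))^2\ge\kappa^2/2.$$

The left-hand side is almost surely nonnegative, so its expectation is at least $\kappa^2/4$.

The function $F(\mathbf w):=\langle T(\mathbf w)-\mathbf b_V,\mathbf z\rangle$ is $1$-Lipschitz and satisfies $\mathbb EF(\mathbf g)=0$. Hence

$$\mathbb EF(\mathbf g+\lambda\mathbf z)=\int_0^\lambda\mathbb E\langle T'(\mathbf g+u\mathbf z)\mathbf z,\mathbf z\rangle\,du\ge\frac{\kappa^2\lambda}{4}.$$

By (12) and $\kappa^2\lambda\ge16$, we have $F(\mathbf g+\lambda\mathbf z)\ge\kappa^2\lambda/8$ with probability at least $3/4$. A second use of (11) removes the shift:

$$\Pr\big(F(\mathbf g)\ge\kappa^2\lambda/8\big)\ge\tfrac9{16}e^{-\lambda^2}\ge e^{-2\lambda^2}.$$

Since $T(\mathbf g)$ has law $\gamma_V$, this is the required inequality. $\square$

### 3.3 Construction of the Dual Vectors

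Put $\Lambda:=2^{12}\kappa^{-2}$ and, for $2^i\le N$, put $h_i:=L_{2^i}\ge1$. The numbers $h_i$ decrease, the numbers $2^ih_i$ increase from $h_0=\ln(eN)$, and

$$\sum_{l\le i}2^lh_l\le2^i(2h_i+2\ln2)\le4\cdot2^ih_i.\tag{14}$$

For $\mathbf v\in\mathbb R^N$, let $\mu_i=\mu_i(\mathbf v)$ be the $(2^{i+1}-1)$-th largest absolute entry of $\mathbf v$, and set $\mu_{-1}:=\mu_0$. Both null space properties will follow from one weighted inequality.

**Proposition 10.** Let $A$ have bounded independent columns, and let $r\ge0$ be an integer with $2^{r+1}-1\le N$. Let $\lambda_0,\dots,\lambda_r$ satisfy

$$\lambda_i\ge\Lambda\sqrt{h_i},\qquad q_\kappa(84H_i)\le e^{-2\lambda_i^2},\qquad\text{where }H_i:=\sum_{l\le i}2^l\lambda_l^2.$$

Then, with probability at least $1-N^{-6}$, every $\mathbf v\in\mathbb R^N$ satisfies

$$\kappa^2\sum_{i=0}^r2^i\lambda_i\mu_i\le256\sqrt{h_r}\,\|\mathbf v\|_1+80\sqrt{H_r}\,\|A\mathbf v\|_2.\tag{15}$$

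*Proof.* **Step 1: cutting a convex set.** We start from the closed convex set

$$V_0:=\big\{\boldsymbol\theta\in\mathbb R^m:\ \mathbb E\exp(\langle\boldsymbol\theta,\mathbf a\rangle^2/4)\le3\big\}.$$

We have $\mathbb E\exp(\langle\mathbf g,\mathbf z\rangle^2/4)\le\sqrt2$ whenever $\|\mathbf z\|_2\le1$. Fubini's theorem and Markov's inequality therefore give $\gamma(V_0)\ge1-\sqrt2/3>1/2$. All dual vectors will be chosen in $V_0$, which is why no tail assumption is needed.

To *cut* a closed convex set $V$ at level $i$ with a vector $\mathbf z$ of norm at most one and a sign $\varepsilon$ means to intersect $V$ with the half-space

$$\varepsilon\langle\boldsymbol\theta-\mathbf b_V,\mathbf z\rangle\ge\begin{cases}\kappa^2\lambda_i/8&\text{if $\mathbf z$ is free for }(V,\lambda_i),\\-2&\text{if $\mathbf z$ is blocked for }(V,\lambda_i).\end{cases}\tag{16}$$

A cut retains at least a fraction $e^{-2\lambda_i^2}$ of the Gaussian measure. This holds by definition in the first case, and by Lemma 7 and (12) in the second. The *cost* of the cut is

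$$Z_i(V,\mathbf z):=\frac{\langle\mathbf b_V,\mathbf z\rangle^2}{8}+\frac{\lambda_i^2}{2}\,\mathbf 1\{\mathbf z\text{ is blocked for }(V,\lambda_i)\}.$$

Suppose that $V\subseteq V_0$ is deterministic and $\gamma(V)\ge e^{-3H_i}$. Since $72H_i+12\lambda_i^2\le84H_i$, Lemma 9 shows that $\mathbf a$ is blocked with probability at most $16e^{-\lambda_i^2}$. Moreover, $\mathbf b_V\in V_0$. The Cauchy–Schwarz inequality now gives

$$\sum_{j=1}^N\mathbb E\,e^{Z_i(V,\mathbf a_j)}=N\,\mathbb E\,e^{Z_i(V,\mathbf a)}\le N\sqrt{3\cdot17}\le e^2N.\tag{17}$$

**Step 2: chains.** A *chain of depth $i$* consists of disjoint sets $S_0,\dots,S_i\subseteq\{1,\dots,N\}$ with $|S_l|=2^l$, together with a sign $\varepsilon_j$ for each of their elements. By the first inequality in (14), the number of such chains is at most

$$\prod_{l\le i}\big(2eN/2^l\big)^{2^l}\le\exp(5\cdot2^ih_i).\tag{18}$$

We attach a convex set to each chain recursively. The empty chain receives $V_0$. For a chain of depth $i$, start from the set attached to its first $i$ blocks. Cut this set successively, at level $i$, with the pairs $(\mathbf a_j,\varepsilon_j)$, $j\in S_i$. Among all orderings of $S_i$, use one that minimizes the sum of the costs, breaking ties lexicographically. This minimal sum is the *cost of the chain*.

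The set attached to a chain depends only on the columns in that chain. The parameters of its half-spaces are Borel functions of these columns. Every set met up to the end of level $i$, under any ordering, lies in $V_0$ and has Gaussian measure at least $\frac12e^{-2H_i}\ge e^{-3H_i}$.

**Step 3: an event of high probability.** Fix a chain of depth $i-1$, and put $k:=2^i$. We sum $\mathbb E\exp(\text{cost})$ over its extensions to depth $i$.

A minimum over orderings is at most the average over orderings. The sum is therefore at most $1/k!$ times the corresponding sum over all ordered signed $k$-tuples of distinct new indices. In the latter sum, each column is independent of the set that it cuts. Applying (17) conditionally to the last index, then to the preceding one, and so on, we obtain the bound

$$\frac{(2e^2N)^k}{k!}\le\Big(\frac{2e^3N}{k}\Big)^k\le\exp(4kh_i).$$

By (18), there are at most $\exp(5kh_i)$ chains of depth $i-1$. Markov's inequality shows that, outside an event of probability at most $\exp(-7\cdot2^ih_i)$,

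$$\text{every chain of depth $i$ has cost at most }16\cdot2^ih_i.\tag{19}$$

Next, fix a chain of depth $r$, and put $k:=2^r$. The barycenter $\boldsymbol\theta$ of its set lies in $V_0$ and is independent of the columns outside the chain. Summing over the sets $J$ of at most $k$ indices outside the chain, we get

$$\sum_J\mathbb E\exp\Big(\sum_{j\in J}\frac{\langle\boldsymbol\theta,\mathbf a_j\rangle^2}{4}\Big)\le\sum_{l=0}^k\frac{(3N)^l}{l!}\le\Big(\frac{3eN}{k}\Big)^k\le\exp(3kh_r).$$

By (18) and Markov's inequality, outside an event of probability at most $\exp(-8\cdot2^rh_r)$, we have $\sum_{j\in J}\langle\boldsymbol\theta,\mathbf a_j\rangle^2\le64\cdot2^rh_r$ for all chains of depth $r$ and all such $J$. In that case,

$$\sum_{j\in J}|\langle\boldsymbol\theta,\mathbf a_j\rangle|\le8\cdot2^r\sqrt{h_r}.\tag{20}$$

The total failure probability is at most $(r+2)(eN)^{-7}\le N^{-6}$. From now on, we assume (19) for all $i\le r$, as well as (20).

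**Step 4: testing against a vector.** Let $\mathbf v\in\mathbb R^N$. Sort its entries by decreasing absolute value, and split the indices into consecutive blocks $S_0,\dots,S_r,J_1,J_2,\dots$. Here $|S_i|=2^i$, and each $J_l$ has size $2^r$, except possibly the last. Choose signs with $\varepsilon_jv_j=|v_j|$.

Let $\boldsymbol\theta$ be the barycenter of the set attached to this chain. It satisfies all the constraints (16) imposed along the chain, and Lemma 8 gives $\|\boldsymbol\theta\|_2\le\sqrt{6H_r}$.

For $j\in S_i$, let $\xi_j:=\langle\mathbf b_V,\mathbf a_j\rangle$, where $V$ is the set that was cut with $\mathbf a_j$. By (19),

$$\sum_{j\in S_i}|\xi_j|\le12\cdot2^i\sqrt{h_i},\qquad|\{j\in S_i:\mathbf a_j\text{ was blocked}\}|\le\frac{32\cdot2^ih_i}{\lambda_i^2}\le\frac{2^i}{2}.$$

By (16),

$$\varepsilon_j\langle\boldsymbol\theta,\mathbf a_j\rangle\ge\frac{\kappa^2\lambda_i}{8}\,\mathbf 1\{\mathbf a_j\text{ was free}\}-|\xi_j|-2.$$

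Since $\mu_i\le|v_j|\le\mu_{i-1}$ on $S_i$, it follows that

$$\sum_{j\in S_i}v_j\langle\boldsymbol\theta,\mathbf a_j\rangle\ge\frac{\kappa^2}{16}\,2^i\lambda_i\mu_i-14\cdot2^i\sqrt{h_i}\,\mu_{i-1}.$$

The losses are absorbed by the gains. Indeed, shifting the index and using that $h_i$ decreases,

$$14\sum_{i=0}^r2^i\sqrt{h_i}\,\mu_{i-1}\le42\sum_{i=0}^r2^i\sqrt{h_i}\,\mu_i\le\frac{\kappa^2}{32}\sum_{i=0}^r2^i\lambda_i\mu_i.$$

For the remaining indices, put $J_0:=S_r$. Then $\|\mathbf v_{J_l}\|_\infty\le2^{-r}\|\mathbf v_{J_{l-1}}\|_1$ for $l\ge1$, and (20) gives

$$\sum_{l\ge1}\sum_{j\in J_l}|v_j\langle\boldsymbol\theta,\mathbf a_j\rangle|\le8\sqrt{h_r}\,\|\mathbf v\|_1.$$

Altogether,

$$\sqrt{6H_r}\,\|A\mathbf v\|_2\ge\langle\boldsymbol\theta,A\mathbf v\rangle\ge\frac{\kappa^2}{32}\sum_{i=0}^r2^i\lambda_i\mu_i-8\sqrt{h_r}\,\|\mathbf v\|_1.$$

This implies (15). $\square$

### 3.4 Proof of the Robust Null Space Properties

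We set $C_0:=840\cdot2^{24}$, so that $C_0\kappa^{-4}=840\Lambda^2$. We also set $\tau:=480\kappa^{-2}$ and $C_1:=3840$. For $|S|\le2^{r+1}-1$ and $p\in\{1,2\}$, we have

$$\|\mathbf v_S\|_p^p\le\sum_{i=0}^r2^i\mu_{i-1}^p\le3\sum_{i=0}^r2^i\mu_i^p.\tag{21}$$

*Proof of Theorem 1.* Fix $k\le s$ and let $r:=\lfloor\log_2k\rfloor$, so that $k\le2^{r+1}-1\le N$. Take $\lambda_i:=\Lambda\sqrt{h_i}$. By (14), $H_i\le4\Lambda^22^ih_i$. The hypothesis of Proposition 10 therefore follows from (2) at the orders $2^i$, $i\le r$.

Using $h_i\ge h_r$ in (15), we obtain

$$\sum_{i=0}^r2^i\mu_i\le\frac1{16}\|\mathbf v\|_1+160\kappa^{-2}\sqrt k\,\|A\mathbf v\|_2.$$

Together with (21), this gives (8). A union bound over $k\le s$ and Lemma 6(a) complete the proof. $\square$

*Proof of Theorem 4.* Let $r:=\lfloor\log_2s\rfloor$. Consider the integer sequences $0\le n_0\le\dots\le n_r\le r$ with $\sum_i2^i4^{-n_i}\le6$. There are at most $\binom{2r+1}{r}\le4^r\le N^2$ of them. For each one, set

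$$\lambda_i:=\Lambda\max\big\{\sqrt{h_i},\ 2^{-n_i}\sqrt{2^rh_r}\big\}.$$

Then $H_r\le10\Lambda^22^rh_r$, so $84H_i\le d$ and $2\lambda_i^2\le d$ for all $i\le r$. By Proposition 10, with probability at least $1-N^{-4}$, inequality (15) holds for all these sequences at once.

Given $\mathbf v\ne0$, put $W:=(\sum_{i\le r}2^i\mu_i^2)^{1/2}$. Let $n_i$ be the largest integer in $\{0,\dots,r\}$ with $2^{-n_i}\ge\mu_i/W$. This sequence is nondecreasing, and $2^{-n_i}\le\max\{2\mu_i/W,2^{-r}\}$. Hence $\sum_i2^i4^{-n_i}\le4+2^{1-r}\le6$, so the sequence belongs to our family. Moreover,

$$\sum_{i=0}^r2^i\lambda_i\mu_i\ge\Lambda\sqrt{2^rh_r}\,W.$$

Substituting into (15) yields

$$W\le\frac{\|\mathbf v\|_1}{16\cdot2^{r/2}}+80\sqrt{10}\,\kappa^{-2}\|A\mathbf v\|_2.$$

Since $2^r\ge s/2$, inequality (21) gives (9). Lemma 6(b) completes the proof. $\square$

## 4 Equality-Constrained ℓ₁-Minimization

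It remains to supply the quotient property. Its connection with lower tail estimates such as (5) is known in considerable generality [9, 12]. The short proof below uses the classical facet-counting argument, as in [7].

**Lemma 11.** Let $A\in\mathbb R^{m\times N}$, $m\le N$, have independent columns satisfying (5). With probability at least $1-e^{-m}$, every $\mathbf e\in\mathbb R^m$ can be written as $\mathbf e=A\mathbf w$ with $\|\mathbf w\|_1\le\sqrt s\,\|\mathbf e\|_2/\beta$.

*Proof.* Put $\delta:=\beta/\sqrt s$. By duality, it suffices to show that $\|A^*\mathbf u\|_\infty\ge\delta$ for all unit vectors $\mathbf u$.

For $|J|=m$ and $\boldsymbol\varepsilon\in\{\pm1\}^J$, define a unit vector $\mathbf u(J,\boldsymbol\varepsilon)$ from the columns in $J$. If $A_J$ is invertible, normalize $(A_J^*)^{-1}\boldsymbol\varepsilon$. Otherwise, choose measurably a unit vector orthogonal to these columns.

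Suppose that the desired inequality fails. Then either $A$ is not surjective, or the polytope $\{\mathbf u:\|A^*\mathbf u\|_\infty\le1\}$ has a vertex of norm greater than $1/\delta$. In the first case, take $J$ whose columns span the range of $A$. In the second case, take $(J,\boldsymbol\varepsilon)$ defining the vertex. In both cases, $\|A^*\mathbf u(J,\boldsymbol\varepsilon)\|_\infty<\delta$.

For fixed $(J,\boldsymbol\varepsilon)$, condition on the columns in $J$. By (5) and independence, this event has probability at most $\exp(m-4mL_m)$. The union bound gives

$$2^m\binom Nm\exp(m-4mL_m)\le e^{-m}.\qquad\square$$

*Proof of Theorem 5.* Work on the event where Lemma 11 and (8) with $k=s$ both hold. Write $\mathbf e=A\mathbf w$ as in the lemma, and put $\mathbf v:=\Delta_1(A(\mathbf x+\mathbf w))-\mathbf x$. Lemma 6(a) with $\eta=0$ gives

$$\|\mathbf v\|_1\le4\sigma_s(\mathbf x+\mathbf w)_1+\|\mathbf w\|_1\le4\sigma_s(\mathbf x)_1+\frac{5\sqrt s}{\beta}\|\mathbf e\|_2.$$

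This is (6) for $p=1$. Under the hypotheses of Theorem 4, work instead on the event where Lemma 11 and (9) hold. Inserting the last bound and $A\mathbf v=\mathbf e$ into (10) gives (6) for all $p\in[1,2]$, with $D=7/\beta+\tau$. $\square$

## 5 Examples

In each case below, only one column and one fixed subspace need to be examined.

**Proposition 12.** There is an absolute constant $C_2$ with the following property. Let $1\le s\le N/2$ and $m\ge C_2\,s\ln(eN/s)$. The conclusion of Theorem 1 holds with $\kappa=1/2$ if the columns of $A$ are independent and follow one of these models.

(a) *Khatri–Rao products.* Here $m=n^t$ with $n\ge C_2\,t\ln(eN)$. Each column is $m^{-1/2}\boldsymbol\zeta_1\otimes\dots\otimes\boldsymbol\zeta_t$, where the $\boldsymbol\zeta_l$ are independent and uniform on $\{\pm1\}^n$.

(b) *Bounded independence.* The entries of each column are uniform on $\{\pm m^{-1/2}\}$ and $2t$-wise independent. Here $t$ is even and $C_2\ln(eN)/\ln m\le t\le m^{1/4}/4$.

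(c) *Sparse columns.* The rows form $t\ge C_2\ln(eN)$ blocks of size $n\ge16$. Independently in each block, a column has one nonzero entry at a uniform position. These entries either all equal $t^{-1/2}$, or equal $\pm t^{-1/2}$ with independent uniform signs.

*Proof.* In each model, $\|\mathbf a\|_2=1$. Let $P$ be the orthogonal projector onto a subspace $E$. Then $\operatorname{dist}(\mathbf a,E)\le1/2$ means $\|P\mathbf a\|_2^2\ge3/4$.

(a) By [22, Theorem 1.4], an orthogonal projector $Q$ satisfies

$$\Pr\Big(\big|\sqrt m\,\|Q\mathbf a\|_2-\sqrt{\operatorname{rank}Q}\,\big|\ge u\Big)\le2\exp\Big(-\frac{cu^2}{t\,n^{t-1}}\Big),\qquad0\le u\le2\sqrt{\operatorname{rank}Q}.$$

Taking $Q=\mathrm{Id}-P$ and $u=\sqrt m/5$ gives $q_{1/2}(m/2)\le2\exp(-cn/(25t))$.

(b) Let $\dim E\le m/2$, and put $f:=\|P\mathbf a\|_2^2-\dim E/m$. This is a polynomial of degree two in the signs, with $\mathbb Ef^2\le2\dim E/m^2\le1/m$. Its $t$-th moment is the same as under full independence. Hypercontractivity [16, Theorem 9.21] therefore gives $(\mathbb Ef^t)^{1/t}\le(t-1)/\sqrt m$. By Markov's inequality,

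$$q_{1/2}(m/2)\le(4t/\sqrt m)^t\le m^{-t/4}.$$

(c) If $\dim E\le m/16$, then $\mathbb E\|P\mathbf a\|_2^2\le\dim E/m+1/n\le1/8$. Hence $\|P\mathbf a\|_2\le1/2$ with probability at least $1/2$. The blocks are independent, and each ranges over a set of diameter at most $2/\sqrt t$. The function $\|P\cdot\|_2$ is convex and $1$-Lipschitz, so Talagrand's convex distance inequality [19, Theorem 4.1.1] gives

$$\Pr(\|P\mathbf a\|_2\ge1/2+u)\le2e^{-tu^2/16}.$$

Thus $q_{1/2}(m/16)\le2e^{-t/120}$.

In all three cases, (4) holds with $\alpha=16C_0$ once $C_2$ is large enough. $\square$

In (a), the constant in $m\ge C_2s\ln(eN/s)$ does not depend on the order $t$, whereas the tail-based bound of [13] involves the $t$-th power of the logarithm. In (b), if $N\le m^b$ and $m$ is large, then $t$ can be chosen to depend only on $b$. For such columns, the bound of [13] loses a power of $N/m$. Model (c) is the type of matrix usually analyzed through expansion [2].

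**Remark (bounded densities).** Suppose that the columns are bounded and independent, with densities at most $(K\sqrt m)^m$ for some $K\ge1$. Weibull columns with exponent in $[1,2]$, conditioned to have norm at most $2$ and then halved, are of this type.

If $\dim E\le m/2$, the points of the unit ball within distance $\kappa$ of $E$ have volume at most $(2\kappa)^{m/2}(2\pi e/m)^{m/2}$. Hence $q_\kappa(m/2)\le e^{-m/2}$ for $\kappa=1/(4\pi e^2K^2)$. For $s\le N/2$, Theorem 4 then gives (1) for all $p\in[1,2]$ as soon as $m\ge C(K)\,s\ln(eN/s)$.

**Remark (Theorem 1 does not extend to $p=2$).** Consider model (c) with random signs, so that $\mathbb E\,\mathbf a\mathbf a^*=\mathrm{Id}/m$. Define

$$v_1:=1,\qquad v_j:=-\frac{m\langle\mathbf a_j,\mathbf a_1\rangle}{N-1}\quad(j\ge2).$$

Conditioning on $\mathbf a_1$ gives $\mathbb E\|A\mathbf v\|_2^2\le m/(N-1)$. Also, $\mathbb E\,\sigma_s(\mathbf v)_1\le m\,\mathbb E|\langle\mathbf a_2,\mathbf a_1\rangle|\le t$.

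Applied to $\mathbf x=\mathbf v$, $\mathbf e=-A\mathbf v$, and $\eta=\|A\mathbf v\|_2$, the bound (1) for $p=2$ would imply $1\le C\sigma_s(\mathbf v)_1/\sqrt s+D\|A\mathbf v\|_2$. By Markov's inequality, it can hold with probability at most

$$\frac{Ct}{\sqrt s}+D\sqrt{\frac m{N-1}}.$$

This tends to zero when $N=m^2$, $t\asymp\ln N$, and $s\asymp m/\ln N$, although Theorem 1 applies in this regime.
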